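\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cov}{\mathbf{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\DS}{\mathrm{DS}}
\newcommand{\RS}{\mathrm{RS}}
\DeclareMathOperator{\tr}{tr}

\title{Lower bounds on wide-sense regeneration times\\ for the Albert--Chib sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee and Vats constructed a two-step minorization for the random scan Albert--Chib sampler for flat-prior probit regression. It almost never produces a regeneration, and they proposed improving its constant. We bound the possible improvement over all lags and all minorizations. For any data set with $n$ observations, $p$ coefficients and a proper posterior, every minorization of $L$ block updates has constant at most $8L^2\exp\{-p/(10^4\kappa)^L\}$, where $\kappa\le n/p$ is the ratio of the largest leverage to the average one. For bounded $\kappa$, the mean tour length is therefore exponential in $p$ at each fixed lag and at least of order $\log p$ at every lag. The order $\log p$ is attained under a curvature condition. For a well-specified model with $p$ fixed and $n\to\infty$, we find the exact limit of the best constant for the deterministic scan at every lag. In the same limit, the best constant for the two-step random scan is below $2^{-p}$, and an explicit minorization comes within a factor of four of it.
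\end{abstract}

\section{Introduction}
\label{sec:intro}

Error assessment in Markov chain Monte Carlo (MCMC) often begins by cutting the simulated path into tours. Under a minorization at lag one, the tours are independent \citep{an78,num84} and can be used to compute standard errors \citep{mty95,hjpr02}. A general Harris ergodic chain is only guaranteed a minorization at some lag $l$, and its tours are then one-dependent \citep{glynn11}. \citet{bv22} used this wide-sense regeneration to prove multivariate strong invariance principles and to define a regenerative covariance estimator. They also built a lag-two minorization for a random scan version of the probit sampler of \citet{ac93}. It gave almost no regenerations in long runs. They attributed this to the weakness of their bound and proposed looking for a better constant. We study how much better the constant can be.

Let $P$ be a Markov kernel with stationary law $\pi$. An $l$-step minorization consists of a measurable function $h\ge0$ and a probability measure $Q$ such that
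\begin{equation}
\label{eq:mino}
P^l(x,\cdot)\ge h(x)\,Q(\cdot)\qquad\text{for all }x.
\end{equation}
In stationarity, an attempt to regenerate succeeds with probability $\E_\pi h$. We call this the constant of the minorization, and write $\rho_l$ for its supremum over all pairs $(h,Q)$. An upper bound on $\rho_l$ is a lower bound on the mean tour length that no choice of small set or distinguished point can avoid.

For the deterministic scan Albert--Chib sampler, \citet{rh07} prove geometric ergodicity and give the one-step minorization on which that of \citet{bv22} is based. \citet{qh19,qh22}, \citet{lz24} and \citet{az25} bound the convergence rate or the mixing time as the data grow. \citet{jspd19} prove slow mixing for imbalanced responses. These results concern mixing, and even a rapidly mixing chain may have a tiny $\rho_l$ at short lags. Minorization constants also enter the dimension-dependent Gaussian approximations of \citet{pyz24}.

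The closest earlier work is that of \citet{qh21}. They show that single-step drift and minorization cannot give good convergence rate bounds for a high-dimensional Gaussian autoregression or for certain Langevin algorithms. They also point out that multi-step conditions can escape this obstruction, but are usually intractable for practical samplers. We know of no earlier upper bound for the Albert--Chib sampler that covers every lag and every pair $(h,Q)$.

In Section~\ref{sec:main} we prove such a bound. It holds in finite samples, for both scans, and for every response vector that gives a proper posterior. When the leverages are comparable, it shows that any fixed lag forces tours of length exponential in the number $p$ of coefficients, and that no lag gives tours shorter than order $\log p$. We show that this order is attained under a curvature condition. For a well-specified model in the large-sample limit, we compute $\rho_l$ exactly for the deterministic scan, and within a factor of four for the kernel of \citet{bv22}.

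Section~\ref{sec:app} gives an explicit minorization that attains these values at the shortest lags, and discusses the consequences for regenerative estimation. Our results concern the regeneration scheme of \citet{bv22}. They do not affect the exponents in their invariance principles.

\section{Definitions and main results}

\subsection{Markov chains and wide-sense regeneration}

Let $\{X_t\}_{t\ge0}$ be a $\pi$-Harris ergodic chain satisfying \eqref{eq:mino} with $\E_\pi h>0$. At each time $t\in\{0,l,2l,\dots\}$, toss a coin with success probability $h(X_t)$. Draw $X_{t+l}$ from $Q$ after a success and from the residual kernel after a failure. Then fill in the intermediate states from their conditional law given the endpoints. The successes cut the path into tours, whose mean length is $\mu=l/\E_\pi h$ by Kac's formula \citep{num84}. Define
\[
\rho_l:=\sup\{\E_\pi h:\ \eqref{eq:mino}\text{ holds for some }Q\},
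\qquad
\mu^*:=\inf_{l\ge1}\frac{l}{\rho_l}.
\]
Thus $\mu^*$ is the infimum of the mean tour lengths that this construction can give.

\subsection{The Albert--Chib sampler}
\label{sec:ac}

Let $y_1,\dots,y_n\in\{0,1\}$, and let the design matrix $\bX$ have rows $x_i^\top$ and full column rank $p$. The model is $\Pr(y_i=1\mid\beta)=\Phi(x_i^\top\beta)$, with a flat prior on $\beta\in\R^p$. We assume throughout that the posterior is proper.

A one-to-one change of variables does not alter $\rho_l$, so we use convenient coordinates. Put $\theta=(\bX^\top\bX)^{1/2}\beta$ and $a_i=(2y_i-1)(\bX^\top\bX)^{-1/2}x_i$. The matrix $A$ with rows $a_i^\top$ satisfies $A^\top A=I$. After the signs $2y_i-1$ are absorbed into the latent variables, the target is
\begin{equation}
\label{eq:target}
\pi(\theta,z)\propto\exp\{-\|z-A\theta\|^2/2\},\qquad\theta\in\R^p,\quad z\in(0,\infty)^n.
\end{equation}
Write $\zeta=A^\top z$. The update $P_\theta$ redraws $\theta$ from $N(\zeta,I)$. The update $P_z$ redraws the $z_i$ independently from $N(a_i^\top\theta,1)$ conditioned to be positive. For $q\in(0,1)$, the deterministic and random scan samplers are
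\[
P_{\DS}=P_\theta P_z,\qquad P_{\RS}=qP_\theta+(1-q)P_z.
\]
Then $l$ steps consist of $L$ block updates, where $L=2l$ for the deterministic scan and $L=l$ for the random scan.

The leverages $\|a_i\|^2=x_i^\top(\bX^\top\bX)^{-1}x_i$ are at most one and sum to $p$. Set
\[
\kappa:=\frac np\max_i\|a_i\|^2\in[1,n/p].
\]
Finally, let $H(\theta):=-\nabla^2\sum_i\log\Phi(a_i^\top\theta)$ be the curvature of the log posterior. It satisfies $0\prec H(\theta)\prec I$.

\subsection{Main results}
\label{sec:main}

Our first result makes no assumption on how the data were generated.

\begin{theorem}
\label{thm:lower}
For every data set as in Section~\ref{sec:ac}, either scan, and every $l\ge1$,
\begin{equation}
\label{eq:main}
\rho_l\le 8L^2\exp\left\{-\frac{p}{(10^4\kappa)^L}\right\}.
\end{equation}
Consequently, $\mu^*\ge\log p/\{4\log(10^4\kappa)\}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
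\end{proof}

\begin{remark}
If $n/p$ is bounded, then so is $\kappa$, and no further condition on the design is needed. The constant $10^4$ is not optimized, and \eqref{eq:main} is informative only for very large $p$. Theorem~\ref{thm:limit} and Proposition~\ref{prop:ceiling} give bounds of practical size.
\end{remark}

\begin{remark}
The proof never evaluates $P^l$. A good minorization would give a fairly likely set $B$ of starting points from which the future mean of $\theta$ is almost constant. We compare the sampler with the Gibbs sampler for $\pi(\cdot\mid B)$. The two are close in relative entropy. The second is a product of orthogonal projections, and this prevents it from forgetting its starting point so quickly.
\end{remark}

The next result shows that the order $\log p$ in Theorem~\ref{thm:lower} cannot be raised.

\begin{theorem}
\label{thm:upper}
For $\gamma,q\in(0,1)$ there are constants $C$ and $p_0$ with the following property. If $p\ge p_0$ and $H(\theta)\succeq\gamma I$ on a convex set of posterior probability at least $1-1/p$, then $\mu^*\le C\log p$ for both scans.
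\end{theorem}

\begin{corollary}
\label{cor:gauss}
For $b>0$ and $q\in(0,1)$ there is a constant $C$ with the following property. Let the $x_i$ be independent $N(0,I_p)$ vectors, let the responses follow the probit model with $\|\beta_*\|\le b$, and let $Cp\le n\le e^p$. With probability tending to one as $p\to\infty$, the posterior is proper, $\kappa\le40$, and both scans satisfy
\[
C^{-1}\log p\le\mu^*\le C\log p.
\]
\end{corollary}

\begin{proof}
Both statements are proved in Appendix~\ref{app:upper}.
\end{proof}

In large samples we can identify the constants.

\begin{assum}
\label{ass:model}
The dimension $p$ is fixed and the pairs $(x_i,y_i)$ are independent and identically distributed. The matrix $M=\E(x_1x_1^\top)$ is finite and positive definite, and $\Pr(y_1=1\mid x_1)=\Phi(x_1^\top\beta_*)$ for some $\beta_*\in\R^p$.
\end{assum}

Define the standardized Fisher information by
\[
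\Gamma:=M^{-1/2}\,\E\left[\omega(x_1^\top\beta_*)\,x_1x_1^\top\right]M^{-1/2},
\qquad
\omega(u):=\frac{\phi(u)^2}{\Phi(u)\Phi(-u)}.
\]
Let $r_1,\dots,r_p$ be the eigenvalues of $(I-\Gamma)^{1/2}$, so that the $r_j^2$ are the fractions of missing information. We show in Appendix~\ref{app:limit} that $r_0\le r_j<1$, where $r_0:=(1-2/\pi)^{1/2}=0.6028\ldots$. When $\beta_*=0$, every $r_j$ equals $r_0$. For $k\ge0$ put
\begin{equation}
\label{eq:G}
G_k:=\prod_{j=1}^p\left(\frac{1-r_j^k}{1+r_j^k}\right)^{1/2}.
\end{equation}

\begin{theorem}
\label{thm:limit}
Under Assumption~\ref{ass:model}, the following hold with probability one as $n\to\infty$.
\begin{enumerate}[(a)]
\item For the deterministic scan, $\rho_l\to G_{2l-1}$ for every $l\ge1$.
\item For the random scan at lag two,
\[
q(1-q)G_1\le\liminf\rho_2\le\limsup\rho_2\le4q(1-q)G_1<2^{-p}.
\]
\item For the random scan and every $l\ge2$,
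\[
\min\{q,1-q\}^l\,G_{l-1}\le\liminf\rho_l\le\limsup\rho_l\le l\,G_l.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:tour}
Let $l_0=\log p/\{s\log(1/r_0)\}$, where $s=2$ for the deterministic scan and $s=2q(1-q)$ for the random scan. Fix $\delta\in(0,1)$, let $p\ge p_0(\delta,q)$, and suppose that Assumption~\ref{ass:model} holds. With probability one, $\mu^*\ge(1-\delta)l_0$ for all large $n$. If $\beta_*=0$, then also $\mu^*\le(1+\delta)l_0$ for all large $n$.
\end{corollary}

\begin{proof}
Both statements are proved in Appendix~\ref{app:limit}.
\end{proof}

\begin{remark}
Part (b) concerns the kernel of \citet{bv22}. In this regime its mean tour length exceeds $2^{p+1}$, however the minorization is chosen. When $\beta_*=0$, the quantity $-\log G_k$ is of order $p\,r_0^k$. Part (a) therefore shows that the exponent in \eqref{eq:main} must decay geometrically in $L$. For the random scan with $l\ge3$, part (c) leaves a gap of one block update, which we have not closed.
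\end{remark}

\begin{remark}
The upper bounds in Theorem~\ref{thm:limit} come from the Pr\'ekopa--Leindler inequality, applied much as in \citet{maurey91}. The number $-\log G_k$ also equals Wyner's common information of a Gaussian pair with canonical correlations $r_j^k$. See \citet{yt22} for that quantity, and \citet{yu26} for the related exact common information. We do not use those results.
\end{remark}

\section{Application to regenerative estimation}
\label{sec:app}

\subsection{Identifying regenerations}

At the shortest lags, the constants in Theorem~\ref{thm:limit} are reached by a simple rule. It uses a normal minorizing measure with reduced variance, a device that also appears in the Gaussian example of \citet{qh21}. Let $\hat\theta$ be the posterior mode and let $\hat R=\{I-H(\hat\theta)\}^{1/2}$. Set
\[
h(\theta,z)=\det(I+\hat R)^{-1/2}\exp\left\{-\tfrac12(\zeta-\hat\theta)^\top(I+\hat R^{-1})(\zeta-\hat\theta)\right\}.
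\]
Under $Q$, draw $\theta'\sim N(\hat\theta,(I+\hat R)^{-1})$ and then $z'\sim\pi(\cdot\mid\theta')$.

\begin{proposition}
\label{prop:explicit}
For every data set as in Section~\ref{sec:ac}, we have $P_{\DS}\ge hQ$ and $P_{\RS}^2\ge q(1-q)hQ$. Under Assumption~\ref{ass:model}, $\E_\pi h\to G_1$ with probability one.
\end{proposition}

To use this minorization, consider a pair of updates that moves $\theta$ and then $z$, taking $(\theta,z)$ to $(\theta',z')$. Declare a regeneration with probability
\begin{equation}
\label{eq:regprob}
\exp\left\{-\tfrac12\big\|\hat R^{-1/2}(\zeta-\hat\theta)+\hat R^{1/2}(\theta'-\hat\theta)\big\|^2\right\}.
\end{equation}
No two-step density has to be evaluated. Under Assumption~\ref{ass:model}, this rule is asymptotically optimal for the deterministic scan at lag one. For the random scan at lag two it is asymptotically within a factor of four of optimal.

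For a given data set, the remaining room for improvement is bounded by a posterior expectation.

\begin{proposition}
\label{prop:ceiling}
For every data set as in Section~\ref{sec:ac}, the best one-step constant of the marginal $\theta$-chain of $P_{\DS}$ is exactly
\[
\bar\rho:=\max_{m\in\R^p}\E_\pi\exp\{-\|\zeta-m\|^2\}.
\]
The random scan satisfies $\rho_2\le2q(1-q)\bar\rho$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:props}.

\subsection{Regenerative estimator}

The covariance estimator of \citet{bv22} requires completed tours. A stationary run of $N$ iterations contains a success with probability at most $N\rho_l$, even if a coin is tossed at every iteration. Take $p=30$ and $n$ large under Assumption~\ref{ass:model}. By Theorem~\ref{thm:limit}(b), a random scan run of $10^7$ iterations has less than a one percent chance of a single lag-two regeneration, whatever the minorization.

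Longer lags change this quickly. For $p=30$ and $\beta_*=0$, the limiting optimal mean tour lengths of the deterministic scan are as follows.
\begin{center}
\begin{tabular}{c|ccccccc}
$l$&1&2&3&4&5&6&7\\\hline
$l/G_{2l-1}$&$1.2\times10^9$&$1.6\times10^3$&33&9.5&6.9&6.7&7.3
\end{tabular}
\end{center}
Wide-sense regeneration can thus be frequent, provided the lag grows with $\log p$. At these longer lags our results establish existence only. They do not supply a computable analogue of \eqref{eq:regprob}.

\appendix

\section{Some preliminary results}
\label{app:prelim}

For a finite measure $J$ on a product of two Euclidean spaces, let $\rho(J)$ be the supremum of the $\epsilon$ such that $J\ge\epsilon\,\nu\otimes Q$ for some probability measures $\nu$ and $Q$. We write $\rho(U,V)$ when $J$ is the law of $(U,V)$. Note that $\epsilon\nu$ and $\epsilon Q$ are dominated by the marginals of $J$.

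\begin{lemma}
\label{lm:rho}
\begin{enumerate}[(a)]
\item For a stationary chain, $\rho_l=\rho(X_0,X_l)$.
\item Applying a Markov kernel to each coordinate, independently, cannot decrease $\rho$.
\item If probability measures $J_n$ converge weakly to $J$, then $\limsup\rho(J_n)\le\rho(J)$.
\item Suppose $J\ge\sum_ic_iJ_i$, where the sum is finite, $c_i\ge0$, and the $J_i$ are probability measures with common marginals. Then
\[
\rho(J)\ge\Big(\sum_ic_i\Big)\Big(1-\sum_i\{1-\rho(J_i)\}\Big)_+^2.
\]
\item For a stationary reversible chain with transition densities,
\[
\rho(X_0,X_{2j})\ge1-4\,\E_\pi\|P^j(X_0,\cdot)-\pi\|_{TV}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given \eqref{eq:mino}, take $\epsilon\nu=h\pi$. Conversely, given $\epsilon,\nu,Q$, put $h=\epsilon\,d\nu/d\pi$. For $\pi$-almost every $x$, \eqref{eq:mino} holds on a countable generating algebra, and hence on all Borel sets. Set $h=0$ at the other points.

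(b) Kernels applied independently preserve order and map product measures to product measures.

(c) Suppose $J_n\ge\epsilon\,\nu_n\otimes Q_n$ along a subsequence, with $\epsilon>0$. Domination by the marginals makes $(\nu_n)$ and $(Q_n)$ tight, and the inequality passes to weak limits.

(d) Let the marginals be $\pi$ and $\pi'$, and let $J_i\ge\epsilon_i\nu_i\otimes Q_i$. The functions $\alpha_i=\epsilon_i\,d\nu_i/d\pi$ and $\alpha_i'=\epsilon_i\,dQ_i/d\pi'$ take values in $[0,1]$ and have mean $\epsilon_i$. Their minima over $i$, say $\alpha$ and $\alpha'$, have mean at least $1-\sum_i(1-\epsilon_i)$. Every $J_i$ dominates $(\alpha\pi)\otimes(\alpha'\pi')$.

(e) This is a version of the bound on separation distance in \citet{ad87}. Let $e(x,\cdot)$ be the density of $P^j(x,\cdot)$ with respect to $\pi$, and let $d(x)=\int(1-e(x,\cdot))_+\,d\pi$ be its total variation distance from $\pi$. The density of $(X_0,X_{2j})$ with respect to $\pi\otimes\pi$ is
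\begin{align*}
\int e(x,u)e(y,u)\,\pi(du)&\ge\int\{e(x,u)\wedge1\}\{e(y,u)\wedge1\}\,\pi(du)\\
&\ge(1-d(x)-d(y))_+\ \ge\ (1-2d(x))_+(1-2d(y))_+.
\end{align*}
The last product has integral at least $1-4\E_\pi d$.
\end{proof}

\begin{lemma}
\label{lm:pl}
Let $J$ be a finite measure on $\R^N\times\R^N$ with absolutely continuous marginals. Suppose that its absolutely continuous part has a continuous density $f$. Then
\[
\rho(J)^{1/2}\le\int_{\R^N}\sup_{m\in\R^N}f(m+u,m-u)^{1/2}\,du.
\]
\end{lemma}

\begin{proof}
Let $J\ge\epsilon\,\nu\otimes Q$ with $\epsilon>0$. Then $\epsilon\nu$ and $Q$ have densities $\alpha$ and $\alpha'$, and $\alpha(x)\alpha'(y)\le f(x,y)$ almost everywhere. Set each density to zero off its Lebesgue points. Averaging over products of small balls shows that the inequality now holds everywhere.

The integrand $F(u)$ in the statement therefore satisfies $F((x+y)/2)\ge\{\alpha(x)\alpha'(-y)\}^{1/2}$ for all $x,y$. By the Pr\'ekopa--Leindler inequality \citep[see][]{bl76}, this implies $\int F\ge(\int\alpha\int\alpha')^{1/2}=\epsilon^{1/2}$.
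\end{proof}

For a symmetric matrix $0\preceq C\prec I$, let $\mathcal N_C$ be the law of two jointly Gaussian standard normal vectors with cross-covariance $C$. Put $g(C)=\det(I-C)^{1/2}\det(I+C)^{-1/2}$.

\begin{lemma}
\label{lm:gauss}
\begin{enumerate}[(a)]
\item If $J$ has absolutely continuous marginals and its absolutely continuous part is a finite mixture $\sum_ic_i\mathcal N_{C_i}$, then $\rho(J)^{1/2}\le\sum_i\{c_i\,g(C_i)\}^{1/2}$.
\item There is a continuous $\alpha\ge0$ such that $(d\mathcal N_C/d\mathcal N_0)(x,y)\ge\alpha(x)\alpha(y)$ and $\int\alpha(x)\alpha(y)\,d\mathcal N_0=g(C)$.
\end{enumerate}
In particular, $\rho(\mathcal N_C)=g(C)$.
\end{lemma}

\begin{proof}
(a) At $(m+u,m-u)$, the density of $\mathcal N_C$ is
\[
(2\pi)^{-N}\det(I-C^2)^{-1/2}\exp\{-u^\top(I-C)^{-1}u-m^\top(I+C)^{-1}m\}.
\]
It is largest at $m=0$, where its square root integrates over $u$ to $g(C)^{1/2}$. Apply Lemma~\ref{lm:pl} and subadditivity of the square root.

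(b) After diagonalizing $C$, it suffices to treat a scalar $c$. Since $2xy\ge-x^2-y^2$,
\[
\frac{d\mathcal N_c}{d\mathcal N_0}=\frac1{\sqrt{1-c^2}}\exp\left\{\frac{2cxy-c^2(x^2+y^2)}{2(1-c^2)}\right\}
\ge\frac1{\sqrt{1-c^2}}\exp\left\{-\frac{c(x^2+y^2)}{2(1-c)}\right\}.
\]
The right side has $\mathcal N_0$-integral $(1-c)/\sqrt{1-c^2}=g(c)$.
\end{proof}

Let $\lambda=\phi/\Phi$. We use the standard facts that $\lambda'<0$ and $\lambda(m)\le1+m_-$, where $m_-=\max\{-m,0\}$. The law $N(m,1)$ conditioned to be positive has mean $m+\lambda(m)$ and variance $v(m)=1+\lambda'(m)$.

\begin{lemma}
\label{lm:trunc}
Let $\psi(m,\xi)=m-\Phi^{-1}\{\Phi(m)\Phi(\xi)\}$. If $\xi\sim N(0,1)$, then $\psi(m,\xi)$ has the law $N(m,1)$ conditioned to be positive. Moreover,
\[
0<\partial_m\psi<1,\qquad|\partial_\xi\psi|<1,\qquad v(m)\ge\frac1{24(1+m_-^2)}.
\]
\end{lemma}

\begin{proof}
For $z>0$ we have $\Pr(\psi>z)=\Phi(m-z)/\Phi(m)$, which identifies the law. The number $u=m-\psi$ is smaller than both $m$ and $\xi$, and $\log\Phi(u)=\log\Phi(m)+\log\Phi(\xi)$. Hence $\partial_mu=\lambda(m)/\lambda(u)$ and $\partial_\xi u=\lambda(\xi)/\lambda(u)$ lie in $(0,1)$.

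The conditioned density is at most $2\phi(0)<1$ for $m\ge0$, and at most $\lambda(m)$ for $m<0$. A density bounded by $c$ has variance at least $1/(12c^2)$. Take $c=1+m_-$ and use $c^2\le2(1+m_-^2)$.
\end{proof}

We end with notation used in all the proofs. The kernels $P_\theta$ and $P_z$ are idempotent, so every product of them reduces to an alternating product. Call such a product a \emph{sweep} $w$, and write $P_w$ for its kernel. A sweep with $k+1$ updates has $k$ \emph{switches}.

The kernel $P_{\DS}^l$ is a single sweep with $2l-1$ switches. The kernel $P_{\RS}^l$ is a mixture of $2l$ sweeps, and its random number of switches $K_l$ is at most $l-1$. Changing one block choice changes $K_l$ by at most two. So the bounded differences inequality \citep{blm13} gives
\begin{equation}
\label{eq:K}
\Pr\{|K_l-2q(1-q)(l-1)|\ge u\}\le2e^{-u^2/(2l)}.
\end{equation}

For a sweep $w$ with $k$ switches, let $Y_{-1}$ be the block of the initial state that is updated first, and let $Y_0$ be the other block. Let $Y_i$ be the block drawn at the $i$th update. The final state consists of $Y_k$ and $Y_{k+1}$. When the initial state has law $\pi$, the sequence $Y_{-1},\dots,Y_{k+1}$ is Markov, and we write $J_w$ for the joint law of the initial and final states.

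\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We use three standard inequalities \citep[see][]{blm13}.
\begin{enumerate}[(i)]
\item $\E_{S'}f\le\KL(S'\|S)+\log\E_Se^f$ for probability measures $S$ and $S'$.
\item A $c$-Lipschitz real function $f$ of a standard normal vector satisfies $\log\E e^{f-\E f}\le c^2/2$.
\item $W_2(S',S)^2\le2\,\KL(S'\|S)$ when $S$ is standard normal \citep{tal96}, where $W_2$ is the quadratic Wasserstein distance.
\end{enumerate}
Inequality (iii) also holds when $S$ is a $1$-Lipschitz image of a standard normal law. To see this, pull $dS'/dS$ back to the normal law and push the resulting coupling forward.

Fix a minorization with $\epsilon=\E_\pi h>0$ and put $D=\log(8L^2/\epsilon)$. To prove \eqref{eq:main} we must show that $D\ge p/(10^4\kappa)^L$. We may therefore assume that
\begin{equation}
\label{eq:smallD}
D\le\frac p{3840\,\kappa}.
\end{equation}

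\medskip\noindent\emph{Step 1: concentration along a sweep.}
Let $w$ have at most $L$ updates, and let $F_w(x)$ be the mean of $\theta$ under $P_w(x,\cdot)$. With standard normal noise $\xi$, the two updates can be written as $\theta=A^\top z+\xi$ and $z=\psi(A\theta,\xi)$, where $\psi$ acts coordinatewise. By Lemma~\ref{lm:trunc} and $\|A\|=1$, each update is $1$-Lipschitz in the previous block and in the noise. For a fixed start $x$, the final $\theta$ is therefore a $\sqrt L$-Lipschitz function of all the noise.

Apply (i) and (ii) to $f=\langle u,\theta-F_w(x)\rangle$ and optimize over $u$. For every probability measure $S$ of finite relative entropy, this gives
\begin{equation}
\label{eq:T}
\|\E_S\theta-F_w(x)\|^2\le2L\,\KL\big(S\,\|\,P_w(x,\cdot)\big).
\end{equation}

\medskip\noindent\emph{Step 2: a set on which the future mean is almost constant.}
Since $h\le1$, the set $B_0=\{h\ge\epsilon/2\}$ has $\pi(B_0)\ge\epsilon/2$. Fix $x_0\in B_0$. The kernel $P^l$ is a mixture of at most $2L$ sweeps, and a mixture of densities is at most their maximum. Hence, for $x\in B_0$,
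\[
\frac\epsilon2\,Q\le\sum_{w,w'}P_w(x,\cdot)\wedge P_{w'}(x_0,\cdot).
\]
One of these at most $4L^2$ terms has mass at least $\epsilon/(8L^2)=e^{-D}$. Normalize it to a probability measure $S$. The relative entropy of $S$ with respect to each of $P_w(x,\cdot)$ and $P_{w'}(x_0,\cdot)$ is at most $D$. By \eqref{eq:T},
\begin{equation}
\label{eq:ball}
\|F_w(x)-F_{w'}(x_0)\|\le\sqrt{8LD}.
\end{equation}
Thus $B_0$ is covered by at most $4L^2$ sets of the form \eqref{eq:ball}. Fix a pair $(w,w')$ whose set $B$ has $\pi(B)\ge e^{-D}$.

Let $\nu=\pi(\cdot\mid B)$, so that $\KL(\nu\|\pi)\le D$. Since $\pi$ is log-concave, $\nu$ has finite moments of all orders. For a vector-valued $f$, write $\sigma(f)^2=\E_\nu\|f-\E_\nu f\|^2$. By \eqref{eq:ball}, $\sigma(F_w)\le\sqrt{8LD}$.

\medskip\noindent\emph{Step 3: comparison with the Gibbs sampler for $\nu$.}
Define $\tilde P_\theta$, $\tilde P_z$, $\tilde P_w$ and $\tilde F_w$ as before, but with target $\nu$. The chain rule for relative entropy gives
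\begin{equation}
\label{eq:chain}
\E_\nu\KL\big(\nu(d\theta|z)\,\|\,\pi(d\theta|z)\big)\le D,\qquad
\E_\nu\KL\big(\nu(dz|\theta)\,\|\,\pi(dz|\theta)\big)\le D.
\end{equation}
Start both samplers from $\nu$. The sampler with target $\nu$ has law $\nu$ after every update. So each update adds at most $D$ to the relative entropy of its path law with respect to that of the original sampler. Keeping only the initial and final states, we get
\[
\int\KL\big(\tilde P_w(x,\cdot)\,\|\,P_w(x,\cdot)\big)\,\nu(dx)\le LD.
\]
By \eqref{eq:T}, $\E_\nu\|\tilde F_w-F_w\|^2\le2L^2D$. Therefore
\begin{equation}
\label{eq:up}
\sigma(\tilde F_w)^2\le\big(\sqrt{8LD}+\sqrt{2L^2D}\big)^2\le18L^2D.
\end{equation}

\medskip\noindent\emph{Step 4: the two blocks remain correlated under $\nu$.}
Put $s_0=\sigma(\theta)$ and $s_1=\sigma(\E_\nu[\theta\mid z])$. Under $\pi$, the vector $\theta-\zeta$ is standard normal, so $\E_\pi e^{\|\theta-\zeta\|^2/4}=2^{p/2}$. The support of \eqref{eq:target} is a cone in $\R^{p+n}$, so rescaling gives $\E_\pi e^{\|z-A\theta\|^2/4}=2^{(n+p)/2}$. By (i), \eqref{eq:smallD} and $p\le n$,
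\begin{equation}
\label{eq:moments}
\begin{aligned}
\E_\nu\|\theta-\zeta\|^2&\le4D+2p\log2\le2p,\\
\E_\nu\|z-A\theta\|^2&\le4D+2(n+p)\log2\le4n.
\end{aligned}
\end{equation}
Since $z_i>0$, we have $(a_i^\top\theta)_-\le|z_i-a_i^\top\theta|$. The weights $\|a_i\|^2/p$ sum to one and are at most $\kappa/n$. Hence
\[
\E_\nu\sum_i\frac{\|a_i\|^2}p\,(a_i^\top\theta)_-^2\le4\kappa.
\]
Let $V(\theta)=\tr\cov_\pi(\zeta\mid\theta)=\sum_i\|a_i\|^2v(a_i^\top\theta)$. Lemma~\ref{lm:trunc} and Jensen's inequality give
\[
\E_\nu V\ge\frac p{24(1+4\kappa)}\ge\frac p{120\kappa}.
\]

Under $\pi$, the conditional law of $\zeta$ given $\theta$ is a $1$-Lipschitz image of a standard normal law. The square root of the trace of the covariance is $1$-Lipschitz with respect to $W_2$. So (iii), \eqref{eq:chain} and Minkowski's inequality yield
\[
\sigma(\zeta)\ge\{\E_\nu\tr\cov_\nu(\zeta\mid\theta)\}^{1/2}\ge(\E_\nu V)^{1/2}-\sqrt{2D}.
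\]
Similarly, since $\pi(d\theta|z)=N(\zeta,I)$, we have $\E_\nu\|\E_\nu[\theta\mid z]-\zeta\|^2\le2D$. It follows that $s_1\ge\{p/(120\kappa)\}^{1/2}-\sqrt{8D}$. Moreover, \eqref{eq:moments} gives
\[
s_0^2-s_1^2=\E_\nu\|\theta-\E_\nu[\theta\mid z]\|^2\le\E_\nu\|\theta-\zeta\|^2\le2p.
\]
Using \eqref{eq:smallD}, we conclude that
\begin{equation}
\label{eq:s}
s_1^2\ge\frac p{480\kappa},\qquad\frac{s_1^2}{s_0^2}\ge\frac1{1+960\kappa}\ge\frac1{961\kappa}.
\end{equation}

\medskip\noindent\emph{Step 5: the correlation survives $L$ updates.}
On $L^2(\nu;\R^p)$, the operators $\tilde P_\theta=\E_\nu[\,\cdot\mid z]$ and $\tilde P_z=\E_\nu[\,\cdot\mid\theta]$ are orthogonal projections, as in \citet{lwk94}. Thus $T=\tilde P_z\tilde P_\theta\tilde P_z$ is self-adjoint, with $0\le T\le I$.

The function $f=\theta-\E_\nu\theta$ is fixed by $\tilde P_z$. Hence $\tilde P_wf$ results from applying $j\le L$ alternating projections to $f$, beginning with $\tilde P_\theta$. It equals $T^if$ if $j=2i$, and $\tilde P_\theta T^if$ if $j=2i+1$. In both cases its squared norm is $\langle f,T^jf\rangle$. Also $\langle f,f\rangle=s_0^2$ and $\langle f,Tf\rangle=s_1^2$. Jensen's inequality for the spectral measure of $f$, together with \eqref{eq:s}, gives
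\[
\sigma(\tilde F_w)^2\ge\langle f,T^Lf\rangle\ge s_1^2\left(\frac{s_1^2}{s_0^2}\right)^{L-1}\ge\frac{2p}{(961\kappa)^L}.
\]
Compare this with \eqref{eq:up}. Since $9L^2\le9^L$, we obtain $D\ge p/(8649\kappa)^L$, which proves \eqref{eq:main}.

It remains to bound $\mu^*$. If $(10^4\kappa)^L>\sqrt p$, then
\[
l/\rho_l\ge L/2>\log p/\{4\log(10^4\kappa)\}.
\]
Otherwise $\sqrt p\ge10^{4L}\ge16L$, and \eqref{eq:main} gives $l/\rho_l\ge e^{\sqrt p}/(16L)\ge e^{\sqrt p}/\sqrt p\ge\log p$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We use a common-noise coupling, of the kind applied to this sampler by \citet{qh22}. Let $\mathcal K$ be the convex set in the statement. Start two copies $(\theta_i)$ and $(\theta_i')$ of the marginal $\theta$-chain independently from the posterior, and drive them with the same noise. Let $\zeta_i$ and $\zeta_i'$ be the conditional means used to draw $\theta_i$ and $\theta_i'$, and put $\Delta_i=\theta_i-\theta_i'$.

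By Lemma~\ref{lm:trunc},
\[
\Delta_{i+1}=\zeta_{i+1}-\zeta_{i+1}'=A^\top\Lambda A\,\Delta_i,
\]
where $\Lambda$ is a random diagonal matrix with entries in $[0,1]$. Since $0\preceq A^\top\Lambda A\preceq I$, we have $\|\Delta_{i+1}\|^2\le\langle\Delta_i,\Delta_{i+1}\rangle$. The map $\theta\mapsto\E_\pi[\zeta\mid\theta]=\theta+\sum_m\lambda(a_m^\top\theta)a_m$ has Jacobian $I-H(\theta)$. Thus, when $\theta_i,\theta_i'\in\mathcal K$,
\[
\E\big[\|\Delta_{i+1}\|^2\mid\theta_i,\theta_i'\big]\le(1-\gamma)\|\Delta_i\|^2.
\]

A law whose log density has Hessian at most $-\gamma I$ on its convex support has covariance at most $\gamma^{-1}I$ \citep{bl76}. This applies to the posterior conditioned on $\mathcal K$. Let $E_j$ be the event that both copies lie in $\mathcal K$ at times $0,\dots,j-1$. Then
\[
\Pr(E_j^c)\le2j/p,\qquad\E\big[\|\Delta_j\|^2;E_j\big]\le e^{-\gamma j}\,2p/\gamma.
\]
The total variation distance between $N(\zeta_j,I)$ and $N(\zeta_j',I)$ is at most $\|\Delta_j\|/2$. By convexity, the mean total variation distance from stationarity after $j$ steps is at most
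\[
b_j:=2j/p+\{p/(2\gamma)\}^{1/2}e^{-\gamma j/2}.
\]

Take $j=\lceil3\gamma^{-1}\log p\rceil$, so that $b_j=O(p^{-1}\log p)$. The $\theta$-chain is reversible, so $\rho(\theta_0,\theta_{2j})\ge1-4b_j$ by Lemma~\ref{lm:rho}(e). If a sweep has $k\ge4j+1$ switches, then $Y_0,\dots,Y_k$ contains two $\theta$-blocks at distance $4j$. By the Markov property and Lemma~\ref{lm:rho}(b), such a sweep has $\rho(J_w)\ge1-4b_j$.

For the deterministic scan, take $l=2j+1$. For the random scan, take $l=\lceil4j/\{q(1-q)\}\rceil$. Lemma~\ref{lm:rho}(d) then gives
\[
\rho_l\ge\Pr(K_l\ge4j+1)\,(1-8l\,b_j)_+^2,
\]
which tends to one as $p\to\infty$, by \eqref{eq:K}. For both scans and $p\ge p_0(\gamma,q)$, we therefore have $\rho_l\ge1/2$ and $\mu^*\le2l$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Let $\ell(\beta)$ be the log likelihood. If $C$ is large enough, each statement below holds with probability tending to one. The concentration tools are in \citet{ver18}.

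First, with probability at least $1-2e^{-u^2/2}$, the singular values of $\bX$ lie within $\sqrt p+u$ of $\sqrt n$. Taking $u=\sqrt n/4$ gives $(n/4)I\preceq\bX^\top\bX\preceq3nI$. Also $\Pr(\|x_i\|^2>10p)\le e^{-2p}$ and $n\le e^p$. Hence $\kappa\le40$.

Second, consider the sets $\{x:|x^\top\beta|\le4(b+1),\ |x^\top u|\ge1/2\}$, where $\|\beta\|\le b+1$ and $\|u\|=1$. Each has probability at least $0.6$. They are Boolean combinations of four half-spaces, so their class has Vapnik--Chervonenkis dimension $O(p)$. The uniform deviation of their empirical frequencies therefore has mean $O(\sqrt{p/n})$, and it concentrates by bounded differences. So every such set contains at least $n/2$ of the $x_i$. Since $-\lambda'$ is continuous and positive, there is $c=c(b)>0$ such that $-\nabla^2\ell\succeq cnI$ on the ball $\|\beta-\beta_*\|\le1$. On this ball, $H\succeq(c/3)I$.

Third, $\nabla\ell(\beta_*)$ is a sum of independent centred vectors. The projection of the $i$th on a unit vector $u$ is at most $(1+|x_i^\top\beta_*|)|x_i^\top u|$ in absolute value, and so is subexponential uniformly in $u$. Bernstein's inequality and a $1/2$-net of size $5^p$ give $\|\nabla\ell(\beta_*)\|\le cn/4$.

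Consequently, $\ell\le\ell(\beta_*)-cn/4$ on the boundary of the ball. By concavity the same holds outside the ball, and the posterior is proper. Concavity and a dilation about the mode also give
\[
\int e^{(\ell-\max\ell)/2}\le2^p\int e^{\ell-\max\ell}.
\]
The posterior mass outside the ball is thus at most $2^pe^{-cn/8}\le1/p$. Apply Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}
\label{app:limit}

The square $[-u,u]^2$ lies in the disc of radius $\sqrt2u$, so $\{2\Phi(u)-1\}^2\le1-e^{-u^2}$ for $u\ge0$. This rearranges to $\omega(u)\le2/\pi=\omega(0)$. Hence $0\prec\Gamma\preceq(2/\pi)I$, with equality on the right when $\beta_*=0$, and $r_0\le r_j<1$. Since $\{(1-r_0)/(1+r_0)\}^{1/2}=0.4978\ldots$, we have $G_1<2^{-p}$.

\medskip\noindent\emph{Step 1: the posterior.}
We recall the usual argument for a concave log likelihood $\ell_n$. Since $-1<\lambda'<0$, the uniform strong law shows that $-n^{-1}\nabla^2\ell_n$ converges, uniformly on compact sets, to a continuous positive definite limit. At $\beta_*$ this limit is $M^{1/2}\Gamma M^{1/2}$. Also $n^{-1}\nabla\ell_n(\beta_*)\to0$ and $n^{-1}\bX^\top\bX\to M$. Fix a data sequence in the probability-one event on which these limits hold.

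By concavity, the maximizer of $\ell_n$ exists for large $n$ and converges to $\beta_*$. By Taylor's formula, the log posterior at $\hat\theta+u$, minus its maximum, converges locally uniformly to $-u^\top\Gamma u/2$. For large $n$, concavity bounds it above by $-c\|u\|$ on $\|u\|\ge1$. By dominated convergence, the density $f_n$ of $\theta-\hat\theta$ converges locally uniformly to that of $N(0,\Gamma^{-1})$.

From now on, subtract $\hat\theta$ from both $\theta$ and $\zeta$. Since $\theta$ is the sum of $\zeta$ and an independent standard normal vector, characteristic functions show that $\zeta$ converges in law to $N(0,\Gamma^{-1}-I)$.

\medskip\noindent\emph{Step 2: the sweeps.}
The density of $\pi$ with respect to the product of its two marginals is $e_n=\phi_p(\theta-\zeta)/f_n(\theta)$, where $\phi_p$ is the standard normal density on $\R^p$. It depends on $z$ only through $\zeta$, and it converges locally uniformly to its Gaussian counterpart.

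The sequence $Y_{-1},\dots,Y_{k+1}$ has density $\prod_{i=-1}^ke_n(Y_i,Y_{i+1})$ with respect to the product of its marginals. Replace each $z$-block by its $\zeta$. Testing against continuous functions of compact support shows that the resulting sequence converges in law to a Gaussian Markov sequence. Diagonalize $\Gamma$ and scale every coordinate of the limit to unit variance. Adjacent terms then have cross-covariance $R=\mathrm{diag}(r_1,\dots,r_p)$. Terms at distance $k\ge1$ have joint law $\mathcal N_{R^k}$, and $g(R^k)=G_k$.

\medskip\noindent\emph{Step 3: a single sweep.}
We claim that every sweep $w$ with $k\ge1$ switches satisfies
\begin{equation}
\label{eq:sweep}
\rho(J_w)\to G_k.
\end{equation}
Keeping only $(Y_0,Y_k)$ and applying Lemma~\ref{lm:rho}(b,c) and Lemma~\ref{lm:gauss} gives $\limsup\rho(J_w)\le G_k$.

For the other direction, the density of $J_w$ with respect to $\pi\otimes\pi$ is a function $d_n(Y_0,Y_k)$. It is obtained by integrating $\prod_{i=0}^{k-1}e_n(Y_i,Y_{i+1})$ against the marginals of $Y_1,\dots,Y_{k-1}$. Its Gaussian counterpart $d$ is continuous and positive. If a continuous compactly supported cutoff is inserted in the integration variables, the integral converges locally uniformly in $(Y_0,Y_k)$. As the cutoff increases to one, these limits increase to $d$, locally uniformly by Dini's theorem. Hence, for every compact set and every $\delta>0$, we have $d_n\ge(1-\delta)d$ on that set for large $n$.

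Multiply each factor in Lemma~\ref{lm:gauss}(b) by a continuous compactly supported cutoff. Their product, times $1-\delta$, is then a minorant of $d_n$ for large $n$. Its mass converges, by weak convergence of the marginals. Removing the cutoffs and letting $\delta\to0$ proves \eqref{eq:sweep}.

This proves (a). The lower bounds in (b) and (c) follow by keeping a single fully alternating sweep in the mixture.

\medskip\noindent\emph{Step 4: the upper bound in (b).}
By Lemma~\ref{lm:rho}(b,c), it is enough to bound $\rho$ for the limiting law of $((\theta,\zeta),(\theta',\zeta'))$. The two sweeps without a switch are singular. Each of the other two has weight $q(1-q)$.

After standardization, the law of $(\theta_j,\zeta_j)$ is invariant under exchange of its entries. Whiten $(\theta_j,\zeta_j)$ and the exchanged pair $(\zeta_j',\theta_j')$ by the same linear map, obtaining $W_j,W_j'\in\R^2$. In either sweep with one switch, $Y_0$ and $Y_1$ are blocks of different types. Their $j$th coordinates are therefore $u_j^\top W_j$ and $u_j^\top W_j'$ for the \emph{same} unit vector $u_j$, which depends on the sweep. By the Markov property, the cross-covariance of $W_j$ and $W_j'$ is $r_ju_ju_j^\top$.

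Thus, in one common system of coordinates, both components have the form $\mathcal N_C$ with $g(C)=G_1$. Lemma~\ref{lm:gauss}(a) gives the bound $4q(1-q)G_1\le G_1$.

\medskip\noindent\emph{Step 5: the upper bound in (c).}
Keep $\theta$ from the initial state. From the final state, keep $\theta'$ if $l$ is even and $\zeta'$ if $l$ is odd. In the sequence $(Y_i)$, the two retained blocks are at a random distance $K'$ with $K_l\le K'\le K_l+2\le l+1$. Since $K'$ has the parity of $l$, in fact $K'\le l$. The component $K'=0$ is singular. Lemma~\ref{lm:rho}(b,c), Lemma~\ref{lm:gauss}(a) and the Cauchy--Schwarz inequality give, for every $l\ge1$,
\begin{equation}
\label{eq:mix}
\limsup\rho_l\le\Big(\sum_{k=1}^l\{\Pr(K'=k)G_k\}^{1/2}\Big)^2\le l\,\E G_{K'}\le l\,G_l.
\end{equation}
This completes the proof. \qed

\begin{proof}[Proof of Corollary~\ref{cor:tour}]
Put $k_0=\log p/\log(1/r_0)=s\,l_0$. For $0\le c<1$ we have $1-c\le g(c)\le e^{-c}$. So $G_k\le\exp(-pr_0^k)$ in every model, and $G_k\ge1-pr_0^k$ when $\beta_*=0$.

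Let $l\le(1-\delta)l_0$. For the deterministic scan, $\lim_n\rho_l\le\exp(-p^\delta)$. For the random scan, \eqref{eq:mix} gives
\[
\limsup_n\rho_l\le l_0\Big[\Pr\{K_l+2>(1-\delta/2)k_0\}+\exp(-p^{\delta/2})\Big].
\]
By \eqref{eq:K}, the probability is $O(p^{-c})$ for some $c=c(\delta,q)>0$. For large $p$, both bounds are below $1/l_0$, uniformly over these finitely many $l$. Hence $l/\rho_l\ge l_0$ for all of them once $n$ is large. Every other lag has $l/\rho_l\ge l>(1-\delta)l_0$.

Now let $\beta_*=0$ and $l=\lceil(1+\delta/2)l_0\rceil$. For either scan, the sweeps with at least $(1+\delta/4)k_0$ switches have total weight tending to one as $p\to\infty$. For the random scan this follows from \eqref{eq:K}. There are at most $2l$ such sweeps, and by \eqref{eq:sweep} each has $\lim_n\rho(J_w)\ge1-p^{-\delta/4}$. Lemma~\ref{lm:rho}(d) shows that $\liminf_n\rho_l\to1$ as $p\to\infty$. Thus $\mu^*\le l/\rho_l\le(1+\delta)l_0$ for large $p$ and then large $n$.
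\end{proof}

\section{Proofs for Section~\ref{sec:app}}
\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Multiply $h$ by the $N(\hat\theta,(I+\hat R)^{-1})$ density at $\theta'$ and divide by $\phi_p(\theta'-\zeta)$. Expanding the squares gives \eqref{eq:regprob}, which is at most one. So $P_{\DS}\ge hQ$. Also $P_{\RS}^2\ge q(1-q)P_{\DS}$.

By Step~1 of Appendix~\ref{app:limit}, $\hat R\to(I-\Gamma)^{1/2}$. In an eigenbasis of $\Gamma$, the vector $\zeta-\hat\theta$ converges in law to a centred normal vector with independent coordinates of variance $r_j^2/(1-r_j^2)$. As a function of this vector, $h$ is bounded and converges locally uniformly. Hence
\[
\E_\pi h\to\prod_{j=1}^p(1+r_j)^{-1/2}\left(1+\frac{r_j^2}{1-r_j^2}\cdot\frac{1+r_j}{r_j}\right)^{-1/2}=G_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ceiling}]
Consecutive states of the stationary $\theta$-chain have joint density $f(\theta,\theta')=\E_\pi[\phi_p(\theta-\zeta)\phi_p(\theta'-\zeta)]$, where the expectation is over $\zeta$. Thus
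\[
f(m+u,m-u)=(2\pi)^{-p}e^{-\|u\|^2}\,\E_\pi e^{-\|\zeta-m\|^2},
\]
and Lemma~\ref{lm:pl} gives $\rho(\theta,\theta')\le\bar\rho$.

The maximum defining $\bar\rho$ is attained, since the function is continuous and vanishes at infinity. Translate so that it is attained at $m=0$. Then $\E_\pi[\zeta e^{-\|\zeta\|^2}]=0$, and Jensen's inequality gives
\[
f(\theta,\theta')=\phi_p(\theta)\phi_p(\theta')\,\E_\pi\big[e^{\langle\theta+\theta',\zeta\rangle}e^{-\|\zeta\|^2}\big]\ge\bar\rho\,\phi_p(\theta)\phi_p(\theta').
\]
So $\rho(\theta,\theta')=\bar\rho$.

For the random scan, any product minorant of the law of $(X_0,X_2)$ is absolutely continuous. It is therefore dominated by the part of that law which comes from the two sweeps with one switch. Each has weight $q(1-q)$, and under each the pair $(\theta,\theta')$ has density $f$. Lemma~\ref{lm:rho}(b) gives $\rho_2\le2q(1-q)\bar\rho$.
\end{proof}

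\end{document}
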